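\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\A}{\mathtt{A}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Generalization Result for\\ Convergence in Learning-to-Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sucker and Ochs gave a PAC-Bayesian lower bound on the probability that a learned optimization algorithm converges to a critical point of a possibly non-smooth, non-convex loss. Their proof combines four measurability lemmas with a measurable selection theorem, an abstract convergence theorem for descent methods, and a generalization theorem for trajectories. We prove the same bound under the same assumptions in about two pages, without invoking any of these results. Measurability reduces to the lower semi-continuity of one scalar function, and convergence to the eventual monotonicity of one scalar sequence. The proof also shows that the relative-error condition can be used in its original form, with no selection of subgradients.
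\end{abstract}

\section{Introduction}

An optimization algorithm that is learned from data comes with no built-in reason to converge. \citet[Theorem~7.6]{SO25} showed how a guarantee can be obtained nevertheless. Consider how often the trajectories on the training problems are bounded and satisfy the sufficient-descent and relative-error conditions. Up to a PAC-Bayesian correction, this frequency is a lower bound on the probability of converging to a critical point on a new problem.

The statement is simple, but its proof has many layers. Four appendices establish that the relevant events are measurable. The implication from the three conditions to convergence is imported from \citet{ABS13}, and the generalization bound from \citet{SO24}, who in turn rely on \citet{Cat07}. We give a proof that is short even though it includes all of these steps. It rests on two observations. The first concerns measurability:
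\begin{center}
Only the distance of the subdifferential from the origin matters,\\ and this distance is lower semi-continuous.
\end{center}
The second concerns convergence:
\begin{center}
The distance to a cluster point, plus two vanishing correction terms,\\ cannot increase once it is small.
\end{center}
The rest is an application of the inequalities of Markov and Jensen. We use nothing beyond a first course in analysis and measure theory.

\section{Related Work}

The theorem joins three lines of research. For each, we indicate what our proof owes to it.

\paragraph{Learning-to-Optimize with Guarantees.}
PAC-Bayesian guarantees for learned optimizers were developed by \citet{SFO25}. The probabilistic model for whole trajectories is due to \citet{SO24} and was later reworked by \citet{OS26}. The theorem proved here, and the strategy of bounding the probability of convergence through a smaller event, belong to \citet{SO25}. Theirs is the only proof we know of, and our comparisons and numbering refer to its arXiv version.

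\paragraph{PAC-Bayesian Generalization Bounds.}
The form of the bound and the exponential moment behind it are those of \citet{Cat07}; see \citet{Alq24} for an introduction. Our probabilistic step is Catoni's argument, with the change of measure written as an instance of Jensen's inequality. We claim no new idea there.

\paragraph{The Kurdyka--\L ojasiewicz Inequality.}
There are two standard ways to deduce convergence of a descent sequence from this inequality. \citet{ABS13} show, by a joint induction, that the iterates stay in a ball and that the partial sums of the step lengths are bounded. \citet{BST14} instead make the inequality uniform over the set of all cluster points, and then sum the step lengths. Both use the one-step estimate \eqref{eq:step} below, which we borrow; see also \citet[Lemma~2]{FGP15}. The closest precursor of our quantity $V_t$ is a similar three-term sum that \citet[Lemma~2.6]{ABS13} require to be small at the starting point. We track such a sum along the iterations and use its monotonicity. The distance of the subdifferential from the origin is a standard object, too: \citet{FGP15} call it the lazy slope and state the relative-error condition with it.

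\section{Contributions}

\begin{itemize}
\item We replace the measurability arguments of \citet[Appendices~C--F]{SO25} by two lemmas of a few lines each. For the convergence event, they cover the critical set by countably many balls and analyze the sequence of centers. We evaluate one function at the limit of the trajectory. No theory of measurable set-valued maps is needed.
\item We replace the appeal to \citet[Theorem~2.9]{ABS13} by a direct monotonicity argument. It uses a single cluster point and involves no summation and no uniformization.
\item We obtain a self-contained proof of the theorem with its original assumptions and constants. It covers every measurable selection of subgradients, as well as the relative-error condition without a selection, which \citet{SO25} avoid because it might fail to be measurable.
\end{itemize}

\section{Simplified Key Idea}

The mechanism is easiest to see, informally, for the gradient flow $\dot z=-\nabla f(z)$. Let $\bar z$ be a cluster point with $f(\bar z)=0$. Near $\bar z$, the Kurdyka--\L ojasiewicz inequality says that a certain reparametrization $\varphi(f(z))$ of the loss decreases at a rate of at least $\|\dot z\|$. The distance to $\bar z$ grows at a rate of at most $\|\dot z\|$. Hence
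\[
V=\|z-\bar z\|+\varphi(f(z))
\]
cannot increase while it is small. As $\bar z$ is a cluster point, $V$ takes arbitrarily small values, so it tends to zero.

In discrete time, the subgradient at the current iterate is controlled by the \emph{previous} step. Adding the length of that step to $V$ compensates for the delay, and the argument goes through.

\section{Notation}

Topological spaces carry their Borel $\sigma$-algebra, and products, including the space of sequences $\mathscr{Z}^{\N_0}$, carry the product $\sigma$-algebra. We write $\mu[f]=\int f\,d\mu$. The set of probability measures $\rho\ll\mu$ is $\mathcal{P}(\mu)$. If $\rho$ has density $w$, then $D_{\mathrm{KL}}(\rho\,\|\,\mu)=\rho[\log w]$. For $\kappa>0$ and $x\in[0,\infty]$, put
\[
\Phi_\kappa^{-1}(x):=\frac{1-e^{-\kappa x}}{1-e^{-\kappa}}\,.
\]
We denote the limiting subdifferential by $\partial f$ \citep[Definition~8.3]{RW09}, and that of $\ell(\cdot,p)$ at $z$ by $\partial_1\ell(z,p)$. A point $z$ is \emph{critical} for $f$ if $0\in\partial f(z)$. Finally, $\dom f=\{f<\infty\}$, $\dom\partial f=\{z:\partial f(z)\ne\emptyset\}$, and $\dist(0,\emptyset)=\infty$.

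\section{Problem Setup}

We work in the setting of \citet{SO25}. Let $\mathscr{Z}=\R^d$ and $\mathscr{P}=\R^q$. Each parameter $p\in\mathscr{P}$ specifies a loss $\ell(\cdot,p)$ on $\mathscr{Z}$, to which we apply the iteration
\begin{equation}\label{eq:alg}
z_{t+1}=\mathcal{A}(h,p,z_t,r_{t+1}),\qquad t\in\N_0\,,
\end{equation}
with hyperparameters $h\in\mathscr{H}$ and internal randomness $r_{t+1}\in\mathscr{R}$.

\begin{assumption}\label{ass:model}
The spaces $\mathscr{H}$ and $\mathscr{R}$ are Polish. Probability measures $\prob_I$, $\prob_P$, $\prob_H$, $\prob_R$ are given on $\mathscr{Z}$, $\mathscr{P}$, $\mathscr{H}$, $\mathscr{R}$, respectively, and the map $\mathcal{A}$ is measurable.
\end{assumption}

\begin{assumption}\label{ass:loss}
The loss $\ell:\mathscr{Z}\times\mathscr{P}\to[0,\infty]$ is proper and lower semi-continuous, and its restriction to $\dom\ell$ is continuous. The map $\partial_1\ell$ is outer semi-continuous in $(z,p)$, that is, its graph is closed.
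\end{assumption}

The data set $S=(P_1,\dots,P_N)$ has law $\prob_S=\prob_P^{\otimes N}$. We call $\prob_H$ the \emph{prior} and each $\rho\in\mathcal{P}(\prob_H)$ a \emph{posterior}. The random input $\omega=(z_0,r_1,r_2,\dots)$ of a run has law $\mathbb{Q}=\prob_I\otimes\prob_R^{\otimes\N}$. By induction on $t$, each iterate in \eqref{eq:alg} is measurable in $(h,p,\omega)$, and hence so is the trajectory $\xi(h,p,\omega)=(z_t)_{t\in\N_0}$. For measurable $\mathtt{B}\subset\mathscr{P}\times\mathscr{Z}^{\N_0}$, Tonelli's theorem shows that
\[
g_{\mathtt{B}}(h,p):=\mathbb{Q}\{\omega:(p,\xi(h,p,\omega))\in\mathtt{B}\}
\]
is measurable. The conditional probabilities in the theorem are the following functions of $h$:
\[
\prob_{(P_n,\xi_n)\mid H,P_n}\{\mathtt{B}\}=g_{\mathtt{B}}(\cdot,P_n),
\qquad
\prob_{(P,\xi)\mid H}\{\mathtt{B}\}=\int g_{\mathtt{B}}(\cdot,p)\,\prob_P(dp)\,.
\]

\begin{definition}\label{def:KL}
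A proper lower semi-continuous function $f:\mathscr{Z}\to\R\cup\{\infty\}$ is a \emph{Kurdyka--\L ojasiewicz function} if the following holds for every $\bar z\in\dom\partial f$. There are $\delta>0$, $\eta\in(0,\infty]$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$, which is $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
\varphi'\bigl(f(z)-f(\bar z)\bigr)\,\dist(0,\partial f(z))\ge1
\end{equation}
whenever $\|z-\bar z\|<\delta$ and $0<f(z)-f(\bar z)<\eta$.
\end{definition}

\section{Theoretical Results}

This section contains the whole proof. Assumptions~\ref{ass:model} and~\ref{ass:loss} are in force throughout.

\subsection{Measurability}

Define the \emph{slope}
\[
\sigma(z,p):=\dist\bigl(0,\partial_1\ell(z,p)\bigr)\in[0,\infty]\,.
\]
Since $\partial_1\ell(z,p)$ is closed, $z$ is critical for $\ell(\cdot,p)$ if and only if $\sigma(z,p)=0$.

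\begin{lemma}\label{lem:slope}
The slope $\sigma$ is lower semi-continuous, and hence measurable.
\end{lemma}

\begin{proof}
Let $x_k\to x$ in $\mathscr{Z}\times\mathscr{P}$ with $\sigma(x_k)\le c<\infty$. Choose $u_k\in\partial_1\ell(x_k)$ with $\|u_k\|\le c+1/k$. A subsequence converges to some $u$ with $\|u\|\le c$, and $u\in\partial_1\ell(x)$ because the graph is closed. Thus $\sigma(x)\le c$.
\end{proof}

Fix any measurable function $\theta:\mathscr{Z}\times\mathscr{P}\to[0,\infty]$ with $\theta\ge\sigma$. For a pair $(p,(z_t))\in\mathscr{P}\times\mathscr{Z}^{\N_0}$, abbreviate
\[
\ell_t:=\ell(z_t,p),\qquad \theta_t:=\theta(z_t,p),\qquad s_{t+1}:=\|z_{t+1}-z_t\|\,,
\]
and consider the following sets of such pairs:
\begin{align*}
\A_{\mathrm{desc}}&:=\{\exists a>0\ \forall t\in\N_0:\ \ell_t<\infty\ \text{ and }\ \ell_{t+1}+a\,s_{t+1}^2\le\ell_t\},\\
\A_{\mathrm{err}}&:=\{\exists b>0\ \forall t\in\N_0:\ \theta_t<\infty\ \text{ and }\ \theta_{t+1}\le b\,s_{t+1}\},\\
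\A_{\mathrm{bound}}&:=\{\textstyle\sup_t\|z_t\|<\infty\},\\
\A&:=\A_{\mathrm{desc}}\cap\A_{\mathrm{err}}\cap\A_{\mathrm{bound}},\\
\A_{\mathrm{conv}}&:=\{(z_t)\text{ converges to a critical point of }\ell(\cdot,p)\}.
\end{align*}
\citet{SO25} work with a measurable selection, that is, a measurable map $v$ on $\dom\partial_1\ell$ with $v(z,p)\in\partial_1\ell(z,p)$. Their sets are exactly the ones above for
\begin{equation}\label{eq:selection}
\theta:=\|v\|\ \text{ on }\dom\partial_1\ell,\qquad \theta:=\infty\ \text{ elsewhere}.
\end{equation}
This choice is admissible, because $\dom\partial_1\ell=\{\sigma<\infty\}$ is measurable.

\begin{lemma}\label{lem:meas}
The sets $\A$ and $\A_{\mathrm{conv}}$ are measurable.
\end{lemma}

\begin{proof}
Decreasing $a$ or increasing $b$ preserves the defining inequalities. Therefore
\[
\A=\bigcup_{m\in\N}\ \bigcap_{t\in\N_0}
\Bigl\{\ell_t+\theta_t<\infty,\ \ \ell_{t+1}+\tfrac1m s_{t+1}^2\le\ell_t,\ \ \theta_{t+1}\le m\,s_{t+1},\ \ \|z_t\|\le m\Bigr\},
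\]
and each condition compares measurable functions. By Cauchy's criterion, the pairs whose sequence converges form the measurable set
\[
\mathtt{L}=\bigcap_{k\in\N}\ \bigcup_{T\in\N}\ \bigcap_{t\ge T}\bigl\{\|z_t-z_T\|\le 1/k\bigr\}.
\]
On $\mathtt{L}$, the map $z_\infty:=\lim_t z_t$ is measurable as a pointwise limit of measurable maps. The set $\A_{\mathrm{conv}}$ is the zero set of the measurable function $\sigma(z_\infty,p)$ on $\mathtt{L}$.
\end{proof}

\subsection{Convergence to critical points}

\begin{lemma}\label{lem:incl}
If every $\ell(\cdot,p)$ is a Kurdyka--\L ojasiewicz function, then $\A\subset\A_{\mathrm{conv}}$.
\end{lemma}

\begin{proof}
Let $(p,(z_t))\in\A$ with constants $a$ and $b$. By boundedness, some subsequence $z_{t_j}$ converges to a point $\bar z$. The values $\ell_t\ge0$ are non-increasing and thus converge, so $s_t\to0$ by the descent condition. Lower semi-continuity of $\ell$ and $\sigma$ gives
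\[
\ell(\bar z,p)\le\ell_0<\infty,\qquad \sigma(\bar z,p)\le\liminf_{j\to\infty} b\,s_{t_j}=0\,.
\]
Hence $\bar z$ is critical, and continuity on $\dom\ell$ yields $\Delta_t:=\ell_t-\ell(\bar z,p)\downarrow0$.

Take $\delta,\eta,\varphi$ from Definition~\ref{def:KL} for $\ell(\cdot,p)$ at $\bar z$. For all $t\ge1$ large enough that $\Delta_t<\eta$, set
\[
\varphi_t:=\tfrac ba\,\varphi(\Delta_t),\qquad V_t:=\|z_t-\bar z\|+s_t+\varphi_t\,.
\]
We claim that $V_t<\delta$ implies $V_{t+1}\le V_t$. Suppose that $V_t<\delta$. If $\Delta_t>0$, then \eqref{eq:KL} applies at $z_t$ and, as $\sigma(z_t,p)\le\theta_t\le b\,s_t$, gives $1\le b\,s_t\,\varphi'(\Delta_t)$. Using the descent condition, this inequality, and the concavity of $\varphi$, in that order, we get
\[
s_{t+1}^2\le\tfrac1a(\Delta_t-\Delta_{t+1})
\le s_t\,\tfrac ba\,\varphi'(\Delta_t)(\Delta_t-\Delta_{t+1})
\le s_t\,(\varphi_t-\varphi_{t+1})\,.
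\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:step}
2s_{t+1}\le s_t+\varphi_t-\varphi_{t+1}\,.
\end{equation}
If $\Delta_t=0$, then $\Delta_{t+1}=s_{t+1}=0$, and \eqref{eq:step} holds as well. The triangle inequality and \eqref{eq:step} now prove the claim:
\[
V_{t+1}\le\|z_t-\bar z\|+2s_{t+1}+\varphi_{t+1}\le V_t\,.
\]
Since $V_{t_j}\to0$, the sequence $(V_t)$ falls below $\delta$ at some time and is non-increasing from then on. Therefore $V_t\to0$, and so $z_t\to\bar z$.
\end{proof}

With the choice \eqref{eq:selection}, the next statement is Theorem~7.6 of \citet{SO25}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:loss} hold, and let every $\ell(\cdot,p)$ be a Kurdyka--\L ojasiewicz function. Define $\A$ with any measurable $\theta\ge\sigma$, and let $\lambda>0$ and $\varepsilon\in(0,1)$. Then, with $\prob_S$-probability at least $1-\varepsilon$, all $\rho\in\mathcal{P}(\prob_H)$ simultaneously satisfy
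\begin{multline}\label{eq:main}
\rho\bigl[\prob_{(P,\xi)\mid H}\{\A_{\mathrm{conv}}\}\bigr]\\
\ge 1-\Phi_{\lambda/N}^{-1}\Biggl(\frac1N\sum_{n=1}^N\rho\bigl[\prob_{(P_n,\xi_n)\mid H,P_n}\{\A^c\}\bigr]
+\frac{D_{\mathrm{KL}}(\rho\,\|\,\prob_H)+\log(1/\varepsilon)}{\lambda}\Biggr).
\end{multline}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:meas}, all terms are defined. Put $g:=g_{\A^c}$ and $c:=1-e^{-\lambda/N}$, and define the following functions on $\mathscr{H}$:
\[
F:=\int g(\cdot,p)\,\prob_P(dp),\qquad
\hat F_S:=\frac1N\sum_{n=1}^N g(\cdot,P_n),\qquad
u:=1-cF,\qquad
Y_S:=\frac{e^{-\lambda\hat F_S}}{u^N}\,.
\]
Since $e^{-\lambda/N}\le u\le1$, both $\log u$ and $\log Y_S$ are bounded. Convexity gives $e^{-\lambda x/N}\le1-cx$ on $[0,1]$, so $\E\,e^{-\lambda g(h,P_n)/N}\le u(h)$. By independence, $\E\,Y_S(h)\le1$ for every $h$. By Tonelli's theorem and Markov's inequality, $\prob_H[Y_S]\le1/\varepsilon$ with probability at least $1-\varepsilon$.

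Fix such an $S$, and a posterior $\rho$ with density $w$ and divergence $D=\rho[\log w]$. We may assume $D<\infty$, because otherwise the right-hand side of \eqref{eq:main} is negative. We have $w>0$ $\rho$-almost surely and $\rho[Y_S/w]\le\prob_H[Y_S]\le1/\varepsilon$. Jensen's inequality, applied to each of the two factors, gives
\[
e^{-\lambda\rho[\hat F_S]-D}
=\bigl(e^{\rho[\log u]}\bigr)^N\,e^{\rho[\log(Y_S/w)]}
\le\rho[u]^N\,\rho[Y_S/w]
\le\frac{(1-c\,\rho[F])^N}{\varepsilon}\,.
\]
Taking $N$-th roots and solving for $\rho[F]$, we obtain
\[
\rho[F]\le\Phi_{\lambda/N}^{-1}\Bigl(\rho[\hat F_S]+\frac{D+\log(1/\varepsilon)}{\lambda}\Bigr).
\]
By Lemma~\ref{lem:incl}, $\prob_{(P,\xi)\mid H}\{\A_{\mathrm{conv}}\}\ge\prob_{(P,\xi)\mid H}\{\A\}=1-F$, and \eqref{eq:main} follows.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] The choice $\theta=\sigma$ gives the largest set $\A$, and thus the best bound. As the distance to a non-empty closed set is attained, $\sigma(z_{t+1},p)\le b\,s_{t+1}$ says that \emph{some} subgradient at $z_{t+1}$ has norm at most $b\,s_{t+1}$. This is the original relative-error condition of \citet{ABS13}, so no selection is needed to make it measurable.
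\item[(ii)] The proof exhibits a measurable event of probability at least $1-\varepsilon$ on which \eqref{eq:main} holds for all $\rho$. The set of \emph{all} data sets with this property is measurable, too. Indeed, identify each posterior of finite divergence with the pair $(w,D)$ in the separable metric space $L^1(\prob_H)\times\R$. Both sides of \eqref{eq:main} are continuous in $(w,D)$ and measurable in $S$. Hence it suffices to require \eqref{eq:main} on a fixed countable dense subset of these pairs.
\end{itemize}
\end{remark}

\section{Conclusion}

The generalization result of Sucker and Ochs follows from the lower semi-continuity of the slope, the eventual monotonicity of $V_t$, and one exponential moment. We have simplified the proof, but the practical limitations that these authors point out remain. In particular, membership in $\A$ depends on the infinite trajectory and cannot be certified by a finite run alone.

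\appendix

\section{Existence of a Measurable Selection}

The proof above does not use the existence of a measurable selection. For completeness, we show that one exists, so that the choice \eqref{eq:selection} is always available. The device of taking a least preimage is classical; see, for example, \citet[Section~6.9]{Bog07}.

Let $\gamma:[0,\infty)\to\R^d$ be continuous and onto, for instance a concatenation of Peano curves filling the cubes $[-k,k]^d$, $k\in\N$. For $x\in\mathscr{Z}\times\mathscr{P}$, put $T(x):=\{y\ge0:\gamma(y)\in\partial_1\ell(x)\}$. The map $T$ has a closed graph, which is the only property used in the proof of Lemma~\ref{lem:slope}. Hence $\tau(x):=\dist(0,T(x))$ is lower semi-continuous. For $x\in\dom\partial_1\ell$, the set $T(x)\subset[0,\infty)$ is non-empty and closed, so it contains $\tau(x)$. Thus $v:=\gamma\circ\tau$ is a measurable selection.

\end{document}
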